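\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}_{\mathbb{P}}}
\newcommand{\ind}{\mathbf{1}}

\title{On the Optimal Number of Samples and Queries for Extracting Finite State Machines from Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a recurrent neural network (RNN) by a deterministic finite automaton (DFA) under a reference language model. Assuming that error $\epsilon$ is achievable with $O(1/\epsilon)$ states, Marzouk showed that $O(|\Sigma|\epsilon^{-3}\log\frac1\epsilon)$ samples and membership queries suffice at constant confidence. Under the same assumption, we prove that the optimal numbers are $\Theta(|\Sigma|\epsilon^{-2}\log\frac1\epsilon)$ samples and $\Theta(|\Sigma|\epsilon^{-2})$ membership queries. One learner attains both, and neither can be lowered by spending more of the other. We determine both numbers, up to constant factors, for every polynomial growth rate and every failure probability $\delta\le1/8$. When the reference model is a probabilistic deterministic automaton, we also reach the optimal exponent of $\epsilon$ in total running time.
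\end{abstract}

\section*{Introduction}

A trained RNN is difficult to inspect, whereas an automaton can be minimized, compared and verified. This is the usual reason for extracting the second from the first \cite{weiss}. The language of the network need not be regular, so the automaton can only be asked to agree with it on most of the strings that matter. Marzouk \cite{marzouk} formalized this with a reference language model, which supplies random strings and measures the error. The main learning theorem of that work (Section 4.2) assumes that $O(1/\epsilon)$ states suffice for error $\epsilon$. It concludes that
\[
O\!\left(\frac{|\Sigma|\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon^{3}}\right)
\]
samples and membership queries give error $\epsilon$ with probability $1-\delta$. No lower bound is given there.

We determine the cost of both oracles. Suppose that $O(\epsilon^{-\alpha})$ states suffice for error $\epsilon$; the assumption of \cite{marzouk} is $\alpha=1$. Put $D=|\Sigma|\epsilon^{-\alpha}\ln(1/\epsilon)$ and $\Delta=\ln(1/\delta)$. Our main result, Theorem \ref{thm:main}, is that
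\[
\Theta\!\left(\frac{D+\Delta}{\epsilon}\right)\text{ samples}
\qquad\text{and}\qquad
\Theta\!\left(\frac{|\Sigma|}{\epsilon^{1+\alpha}}+\frac{\Delta}{\epsilon\ln(2+\Delta/D)}\right)\text{ membership queries}
\]
are jointly sufficient and separately necessary.

Part of the gain is classical. Since the best achievable error is zero, standard relative deviation bounds (see \cite{behw}) already give $O((D+\Delta)/\epsilon)$ labelled samples. This is the best bound we know how to read off from earlier work, and we do not claim it as new. Our contributions are the strictly smaller number of membership queries and the matching lower bounds for both oracles. The general bounds for active learning in \cite{hy} have logarithmic gaps and do not determine these quantities. Heged\H{u}s \cite{hegedus} saves a similar logarithmic factor in exact learning, but there the target must belong to the hypothesis class.

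The paper has four parts. Section 1 fixes the framework. Section 2 gives two learning protocols. Section 3 proves the lower bounds and ends with the main theorem. Section 4 treats the running time, which \cite{marzouk} leaves aside. Earlier techniques are credited where they are used.

\section{General Definitions and Notations}

The alphabet $\Sigma$ has $k\ge2$ letters, two of which are called $0$ and $1$. The number of states of a DFA $\A$ is $|\A|$, and $[n]=\{1,\dots,n\}$. We identify a language with its indicator function.

\subsection{The learning framework}

The target is an arbitrary function $R:\Sigma^*\to\{0,1\}$, and the reference model is a probability distribution $\PP$ on $\Sigma^*$. The \emph{sampling oracle} returns an independent unlabelled string drawn from $\PP$. The \emph{membership oracle} returns $R(x)$ for any string $x$ chosen by the learner. The error of a DFA is $\loss(\A)=\PP(\A(x)\ne R(x))$.

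Finite languages are regular, and finite sets carry almost all of the mass of $\PP$. Hence $\inf_\A\loss(\A)=0$, and the growth function of \cite{marzouk} reduces to
\[
\zeta(\eta)=\min\{|\A|:\loss(\A)<\eta\}.
\]

\begin{definition}
For $c\ge1$ and $\alpha>0$, the class $\mathcal C(c,\alpha)$ consists of the pairs $(\PP,R)$ such that $\zeta(\eta)\le c\eta^{-\alpha}$ for all $\eta\in(0,1)$.
\end{definition}

As $\zeta$ is non-increasing, the assumption of \cite{marzouk} says exactly that $(\PP,R)\in\mathcal C(c,1)$ for some $c$.

\begin{definition}
Fix $\Sigma,c,\alpha,\epsilon,\delta$. An \emph{$(m,q)$-learner} is a randomized procedure that draws at most $m$ samples and asks at most $q$ membership queries, in any order. On every pair in $\mathcal C(c,\alpha)$, it must return a DFA of error at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

Throughout, $\epsilon\le1/2$ and $\delta\le1/8$, and we write
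\[
D=k\epsilon^{-\alpha}\ln(1/\epsilon),\qquad \Delta=\ln(1/\delta),\qquad \Delta'=\ln(5/\delta).
\]
In Sections 2 and 3, implied constants depend at most on $c$ and $\alpha$.

\subsection{A concentration lemma}

We use the following standard form of the Chernoff bound.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_m\in[0,\ell]$ be adapted to a filtration $(\mathcal F_t)$, let $\mu_t=\EE[X_t\mid\mathcal F_{t-1}]$, and let $u>0$. Each of the inequalities
\[
\sum_t X_t\le2\sum_t\mu_t+\ell u,\qquad\qquad \sum_t\mu_t\le2\sum_tX_t+2\ell u
\]
fails with probability at most $e^{-u}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{y}\le1+2y$ and $e^{-y}\le1-y/2$. Therefore $\exp(\sum_t(X_t-2\mu_t)/\ell)$ and $\exp(\sum_t(\mu_t/2-X_t)/\ell)$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\section{Learning with the sampling and membership oracles}

Both protocols of this section receive a number of states $n$. Let $\mathcal H$ be the set of DFAs with state set $[n]$ and initial state $1$. It represents every language that has a DFA with at most $n$ states, and
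\[
\ln|\mathcal H|=\ln(2^nn^{kn})\le d:=kn\ln(2n).
\]

\subsection{Learning with selective queries}

The first protocol guesses the labels by a weighted majority vote \cite{lw}. A nearly unanimous vote that turns out to be wrong is very informative, so such votes need only be checked occasionally. Castro, Hellstr\"om and van Erven \cite{castro} use this idea when one expert is perfect, with a query probability inverse to the logarithm of the minority weight. They also use importance-weighted updates, and they bound the number of labels under a gap assumption on the experts. We need a worst-case bound on the number of queries when no automaton is perfect.

\subsubsection{The learning protocol}

Set
\[
m=\left\lceil\frac{128(d+\Delta')}{\epsilon}\right\rceil,\qquad
\ell=\max\left\{1,\ \min\left\{\tfrac12\ln\tfrac1\epsilon,\ \frac d{\Delta'}\right\}\right\}.
\]
Give weight $1$ to each member of $\mathcal H$. For $t=1,\dots,m$:
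\begin{enumerate}
\item Draw $x_t$. Let $\hat y_t$ be the weighted majority label of $x_t$, and let $r_t\le1/2$ be the share of the weight held by the minority.
\item Call the round \emph{contested} if $r_t\ge e^{-\ell}$. Set $p_t=1$ in a contested round and $p_t=1/\ell$ otherwise.
\item With probability $p_t$, query $R(x_t)$ and multiply by $e^{-1/p_t}$ the weight of every automaton that is wrong on $x_t$.
\end{enumerate}
Return a member of $\mathcal H$ with the fewest disagreements with the guessed labels $\hat y_1,\dots,\hat y_m$. Abort if the number of queries is about to exceed $4m/\ell$.

\begin{proposition}\label{prop:select}
If $n\ge\zeta(\epsilon/128)$, the output has error at most $\epsilon$ with probability at least $1-\delta$. The protocol uses
\[
O\!\left(\frac{d+\Delta}{\epsilon}\right)\text{ samples}\qquad\text{and}\qquad O\!\left(\frac{d}{\epsilon\ln(1/\epsilon)}+\frac\Delta\epsilon\right)\text{ membership queries}.
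\]
\end{proposition}

\begin{proof}
The bounds on the resources follow from $\ell\ge1$ and $d/\ell\le2d/\ln(1/\epsilon)+\Delta'$. We analyze the protocol without the abort rule, and show at the end that the rule is not triggered.

Put $B=\epsilon m/128$, so that $\ell\Delta'\le d+\Delta'\le B$. Choose $\A^*\in\mathcal H$ with $m\loss(\A^*)\le B$. Let $Q_t$ indicate a query in round $t$, and define
\[
Z=\sum_t\frac{Q_t}{p_t}\ind[\A^*(x_t)\ne R(x_t)],\qquad Y=\sum_t\frac{Q_t}{p_t}\ind[\hat y_t\ne R(x_t)].
\]
All summands lie in $[0,\ell]$. Given the earlier rounds, a summand of $Z$ has mean $\loss(\A^*)$. Given also $x_t$, a summand of $Y$ has mean $\ind[\hat y_t\ne R(x_t)]$.

Let $E$ be the number of wrong guesses, and let $E(\A)$ be the number of errors of $\A$ on the sample. By Lemma \ref{lem:conc}, the following hold together with probability at least $1-5e^{-\Delta'}=1-\delta$:
\begin{enumerate}
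\item[(a)] $Z\le3B$;
\item[(b)] $E\le2Y+2B$;
\item[(c)] $E(\A^*)\le3B$;
\item[(d)] $m\loss(\A)\le2E(\A)+2B$ for all $\A\in\mathcal H$, by a union bound with $u=d+\Delta'$;
\item[(e)] at most $2m/\ell+\Delta'\le3m/\ell$ queries are made in uncontested rounds.
\end{enumerate}
Let $W_t$ be the total weight before round $t$, and let $\gamma_t=\ln(W_t/W_{t+1})\ge0$. The final weight of $\A^*$ is $e^{-Z}$, so
\begin{equation}\label{eq:potential}
\sum_t\gamma_t\le d+Z\le4B.
\end{equation}

\emph{The error.} Suppose that round $t$ has a query and that $\hat y_t$ is wrong. Then $W_{t+1}/W_t=r_t+(1-r_t)e^{-1/p_t}$. This is at most $(1+e^{-1})/2$ in a contested round and at most $2e^{-\ell}$ otherwise. In both cases $\gamma_t\ge0.3/p_t$. So \eqref{eq:potential} gives $Y\le14B$, and (b) gives $E\le30B$.

By (c), $\A^*$ disagrees with at most $33B$ guesses. The same is then true of the output $\A$, whence $E(\A)\le63B$. By (d), $m\loss(\A)\le128B=\epsilon m$.

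\emph{The queries.} In a contested round the wrong automata hold a share at least $e^{-\ell}$ of the weight, whatever the label is. Hence $\gamma_t\ge e^{-\ell}/2$. By \eqref{eq:potential} there are at most $8e^\ell B$ contested rounds. Since $e^\ell\le e/\sqrt\epsilon$ and $\ell\le1/\sqrt\epsilon$, this number is at most $m\sqrt\epsilon\le m/\ell$. With (e), the total is at most $4m/\ell$.
\end{proof}

\subsection{Learning at very high confidence}

A labelled batch can mislead in two ways. It may fail to separate two automata that are far apart, or it may contain too many errors of the best automaton. The first failure can be detected without labels. The second becomes much rarer if we allow more states, because the best automaton then makes fewer errors. This lets us go below $\Delta/\epsilon$ queries.

\subsubsection{The learning protocol}

Given a parameter $\lambda\ge1$, set
\[
m_0=\left\lceil\frac{16(2d+\Delta')}\epsilon\right\rceil,\quad q=\left\lceil\frac{512(d+\Delta'/\lambda)}\epsilon\right\rceil,\quad t=\frac{\epsilon q}{256},\quad T=\left\lceil\frac{\Delta'}t\right\rceil.
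\]
\begin{enumerate}
\item Draw $m_0$ strings. Call two members of $\mathcal H$ \emph{far} if they disagree on at least $\epsilon m_0/8$ of them.
\item Draw $T$ batches of $q$ strings. Select a batch on which every far pair disagrees at least $2t$ times. Abort if there is none.
\item Query the labels of that batch only, and return a member of $\mathcal H$ with the fewest errors on it.
\end{enumerate}

\begin{proposition}\label{prop:high}
If $n\ge\zeta(\epsilon e^{-\lambda}/700)$, the output has error at most $\epsilon$ with probability at least $1-\delta$. The protocol uses $O((d+\Delta)/\epsilon)$ samples and $O((d+\Delta/\lambda)/\epsilon)$ membership queries.
\end{proposition}

\begin{proof}
The bounds on the resources follow from $Tq\le q+256\Delta'/\epsilon$. Note that $t\ge2d+2\Delta'/\lambda\ge1$.

Call $\PP(\A\ne\A')$ the distance of a pair. Apply both parts of Lemma \ref{lem:conc} to the first sample, with $u=2d+\Delta'\le\epsilon m_0/16$, and take a union bound over the pairs. Except with probability $2e^{-\Delta'}$, every pair at distance more than $\epsilon/2$ is far, and every far pair is at distance at least $\epsilon/32$. Condition on such a first sample.

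A far pair has at least $8t$ disagreements on a batch in expectation. By the lemma, it has fewer than $2t$ with probability at most $e^{-2t}$. A batch is therefore unsuitable with probability at most $e^{2d-2t}\le e^{-t}$, and the protocol aborts with probability at most $e^{-tT}\le e^{-\Delta'}$.

Choose $\A^*\in\mathcal H$ of error at most $\eta=\epsilon e^{-\lambda}/700$. By the binomial tail bound, it makes $t$ or more errors on a given batch with probability at most
\[
(eq\eta/t)^t\le e^{-\lambda t}\le e^{-2\Delta'}.
\]
Since $T\le1+\Delta'\le e^{\Delta'}$, this happens on some batch with probability at most $e^{-\Delta'}$.

Outside these events, $\A^*$ and the output both make fewer than $t$ errors on the selected batch. So they are not far, and their distance is at most $\epsilon/2$. The output has error at most $\epsilon/2+\eta\le\epsilon$.
\end{proof}

\subsection{Conclusion}

The first protocol lowers the number of queries due to the size of the hypothesis class, and the second lowers the number due to the confidence. The next section shows that neither saving can be increased.

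\section{Lower bounds on the number of oracle calls}

In this section $\epsilon$ is smaller than a constant $\epsilon_0$ depending only on $\alpha$. All hard pairs belong to $\mathcal C(1,\alpha)\subseteq\mathcal C(c,\alpha)$. Their targets are finite languages. The arguments never use the fact that the output is a DFA.

\subsection{Encoding a family of sets by automata}

A transition of an $n$-state automaton can store about $\log n$ bits, which is the reason for the VC dimension $\Theta(kn\log n)$ found by Ishigami and Tani \cite{it}. We use this storage to embed \emph{every} family of a comparable description length.

\begin{lemma}\label{lem:embed}
Let $n\ge12$, and let $\mathcal F$ be a family of subsets of a finite set $X$ with $\ln|\mathcal F|\le\frac1{60}kn\ln n$. There is an injection $\phi:X\to\Sigma^*$ such that each $F\in\mathcal F$ has a DFA with at most $n$ states that accepts $\phi(x)$ exactly when $x\in F$.
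\end{lemma}

\begin{proof}
Let $h=\lfloor\log_2(n/6)\rfloor\ge1$ and $\Gamma=\{0,1\}^h\Sigma$. A \emph{name} is a map $f:\Gamma\to\{0,1\}^h$. There are $2^{kh2^h}$ names. This exceeds $|\mathcal F|$, because $2^h>n/12$ and $\ln n\le3.2h$. Give distinct names to the members of $\mathcal F$ and keep one spare name.

The \emph{checker} of $f$ tests whether a string $gz$, with $g\in\Gamma$ and $z\in\{0,1\}^h$, satisfies $z=f(g)$. It reads the first $h$ letters of $g$ in a binary tree with $2^{h+1}-1$ states. Its other states are the $2^{h+1}-2$ non-empty binary strings of length at most $h$, each recording the letters that remain to be matched. The last letter of $g$ leads to the state $f(g)$.

The \emph{block} of $f$ is the concatenation of the records $0\,g\,f(g)$ over $g\in\Gamma$, in a fixed order, followed by the letter $1$. Define a DFA $\A_f$ as follows. From the initial state, the letter $1$ leads to an accepting sink. The letter $0$ leads into the checker, which returns to the initial state after a match. After a mismatch, the automaton only tracks its position within a record, using $2h+2$ states. When it then reads $1$ at a record boundary, it returns to the initial state.

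Thus $\A_f$ accepts a concatenation of blocks exactly when the block of $f$ is among them. It has $4\cdot2^h+2h+1\le6\cdot2^h\le n$ states.

Let $\phi(x)$ list the blocks of all members of $\mathcal F$ that contain $x$. To make $\phi$ injective, append $i$ copies of the spare block to the code of the $i$-th point of $X$.
\end{proof}

We identify points with their codes. Targets always reject the strings that are not codes. For $\rho^{-\alpha}\ge24$, define
\[
\kappa(\rho)=\frac{\alpha}{500}\,k\rho^{-\alpha}\ln\frac1\rho .
\]
Taking $n=\lfloor\rho^{-\alpha}/2\rfloor$ in the lemma, we see that a family with $\ln|\mathcal F|\le\kappa(\rho)$ is realized with at most $\rho^{-\alpha}/2$ states.

Suppose in addition that $\PP$ is supported in $X$, that $R$ agrees $\PP$-almost surely with a member of $\mathcal F$, and that $\PP(R=1)\le\rho$. Then $(\PP,R)\in\mathcal C(1,\alpha)$. Indeed, the one-state rejecting automaton serves for $\eta>\rho$, and the automaton of the lemma serves for $\eta\le\rho$.

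\subsection{The sampling oracle}

We use the distribution of Ehrenfeucht et al.\ \cite{ehkv}, and hide its support from membership queries in the spirit of Eisenberg and Rivest \cite{er}.

\begin{proposition}\label{prop:samples}
Every $(m,q)$-learner has $m=\Omega((D+\Delta)/\epsilon)$, however large $q$ is.
\end{proposition}

\begin{proof}
Let $\rho=8\epsilon$ and $G=\lfloor\kappa(\rho)\rfloor=\Theta(D)$, and let $t$ be a large integer. Embed the set $X=\{x_0\}\cup([G]\times[t])$ with the family $\{Y\times[t]:Y\subseteq[G]\}$. Choose $Y\subseteq[G]$ and $\tau_1,\dots,\tau_G\in[t]$ uniformly and independently. Put
\[
\PP(x_0)=1-\rho,\qquad\PP(i,\tau_i)=\rho/G,\qquad R=\{(i,\tau_i):i\in Y\}.
\]
Every such pair is in $\mathcal C(1,\alpha)$.

Consider a modified run in which every query on a string not yet sampled is answered $0$. In this run, the value $\tau_i$ of an unseen index $i$ is uniform given the learner's view. The true and modified runs therefore differ with probability at most $q/t$. In the modified run, the labels of the unsampled points $(i,\tau_i)$ are independent fair bits given the samples, the output and all the $\tau_i$.

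Suppose $m\le G/(2\rho)$. In expectation at most $G/2$ indices are sampled, so the expected fraction of the points $(i,\tau_i)$ that are misclassified is at least $1/4$. This fraction exceeds $1/8$ with probability at least $1/7$, and the error then exceeds $\epsilon$. Hence $\delta\ge1/7-q/t$, which is false for large $t$. So $m>G/(16\epsilon)$.

Next, with probability at least $(1-\rho)^m$ no index is sampled. Given this, at least half of the $G$ points are misclassified with probability at least $1/2$. Letting $t$ grow, we obtain $\delta\ge\frac12(1-\rho)^m\ge\frac12e^{-16\epsilon m}$. Thus $m=\Omega(\Delta/\epsilon)$.
\end{proof}

\subsection{The membership oracle}

In each of the next two proofs, all targets share the same $\PP$. The bounds therefore hold even when the learner is given a complete description of the reference model.

\begin{proposition}\label{prop:needles}
Every $(m,q)$-learner has $q=\Omega(k\epsilon^{-1-\alpha})$, however large $m$ is.
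\end{proposition}

\begin{proof}
Let $N=\lfloor1/(2\epsilon)\rfloor\ge22$. Let $G$ be the largest even integer with $G\ln N\le\kappa(1/N)$, so that $G=\Theta(kN^\alpha)$. Take $\PP$ uniform on $[G]\times[N]$. The targets are the graphs of the $N^G$ maps $f:[G]\to[N]$. Each has mass $1/N$, so after embedding they give pairs in $\mathcal C(1,\alpha)$.

Choose $f$ uniformly. The samples and the learner's coins are independent of $f$. Fix them so that the resulting deterministic learner succeeds with probability at least $1/2$. Extend it as follows: in each row $\{g\}\times[N]$ where its output accepts exactly one point, query that point. Omit all repeated queries.

An output of error at most $\epsilon\le1/(2N)$ misclassifies at most $G/2$ points, so it is perfect on at least $j=G/2$ rows. The extended learner then receives at least $j$ positive answers among at most $q+G$ queries. The positions of the first $j$ positive answers determine the run up to that moment, and hence determine $j$ values of $f$. Consequently
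\[
\frac12\le\binom{q+G}{j}N^{-j}\le\left(\frac{e(q+G)}{jN}\right)^j .
\]
This gives $q\ge GN/(4e)-G\ge GN/22$.
\end{proof}

For the dependence on $\delta$, we remove from a simple language a small set that contains all the queried points. That set is stored in the manner of a Bloom filter \cite{bloom}.

\begin{proposition}\label{prop:conf}
Every $(m,q)$-learner has $q=\Omega\big(\Delta/(\epsilon\ln(2+\Delta/D))\big)$, however large $m$ is.
\end{proposition}

\begin{proof}
Let $N=2^b$ satisfy $1/(16\epsilon)<N\le1/(8\epsilon)$. Since $\epsilon$ is small, $b+2\le N^\alpha/2$. Put $G=\lceil4q/N\rceil$. By Proposition \ref{prop:needles}, $G=\Theta(\epsilon q)$ and $\ln N=O(G)$. Let $r\ge1$ be the least integer such that
\[
\ln N+Gr\le\kappa(2^{-r}/N).
\]
The right side is at least $2^{\alpha r}\kappa(1/N)$, and $\kappa(1/N)=\Theta(D)$. Hence $r=O(\ln(2+G/D))$.

Take $\PP$ uniform on $\{0,1\}^b\times[G]^r$, and call $\{z\}\times[G]^r$ the column $z$. The targets are the empty set and the sets
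\[
F_{z,T}=\{z\}\times\big([G]^r\setminus(T_1\times\dots\times T_r)\big),\qquad T_i\subseteq[G],\quad|T_i|\le G/2 .
\]
There are at most $N2^{Gr}$ sets $F_{z,T}$. Embed them by Lemma \ref{lem:embed}, and prefix the code of each point with the $b$ letters of its column. Each $(\PP,F_{z,T})$ lies in $\mathcal C(1,\alpha)$:
\begin{itemize}
\item for $\eta>1/N$, use the rejecting automaton;
\item for $2^{-r}/N<\eta\le1/N$, accept the whole column $z$, which takes $b+2$ states;
\item for $\eta\le2^{-r}/N$, skip $b$ letters and run the automaton of the lemma, which takes at most $b+(N2^r)^\alpha/2\le\eta^{-\alpha}$ states.
\end{itemize}

Fix samples and coins for which the learner succeeds on the empty target, with output $\A$. Fewer than half of the columns receive more than $2q/N$ queries. Since $\PP(\A=1)\le\epsilon\le1/8$, at most half of the columns have more than a quarter of their points accepted. Choose a column $z$ of neither kind. Let $T_i$ be the set of $i$-th coordinates of the points queried in it, so that $|T_i|\le2q/N\le G/2$.

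The target $F_{z,T}$ answers $0$ to all the queries of this run, so it leads to the same output $\A$. On that target $\A$ has error at least $(1-2^{-r}-1/4)/N\ge1/(4N)>\epsilon$.

So whenever the learner succeeds on the empty target, it fails on some $F_{z,T}$ with the same samples and coins. A union bound gives $1/2\le N2^{Gr}\delta$. Therefore
\[
\Delta\le\ln(2N)+Gr=O\big(G\ln(2+G/D)\big).
\]
Either $G\ge\Delta$, or this inequality gives $G=\Omega(\Delta/\ln(2+\Delta/D))$. Both cases prove the claim.
\end{proof}

\subsection{The optimal number of oracle calls}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $c\ge1$ and $\alpha>0$. For $k\ge2$, $0<\epsilon\le\epsilon_0(\alpha)$ and $0<\delta\le1/8$, let $D=k\epsilon^{-\alpha}\ln(1/\epsilon)$, $\Delta=\ln(1/\delta)$, and
\[
m^*=\frac{D+\Delta}{\epsilon},\qquad q^*=\frac{k}{\epsilon^{1+\alpha}}+\frac{\Delta}{\epsilon\ln(2+\Delta/D)} .
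\]
With constants depending only on $c$ and $\alpha$:
\begin{enumerate}
\item There is an $(O(m^*),O(q^*))$-learner for $\mathcal C(c,\alpha)$. It queries only strings that it has sampled, and its output has $O(\epsilon^{-\alpha})$ states.
\item Every $(m,q)$-learner for $\mathcal C(c,\alpha)$ has both $m=\Omega(m^*)$ and $q=\Omega(q^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 combines Propositions \ref{prop:samples}, \ref{prop:needles} and \ref{prop:conf}.

For part 1, suppose first that $\Delta\le D$. Apply Proposition \ref{prop:select} with $n=\lfloor c(128/\epsilon)^\alpha\rfloor$. Then $d=O(D)$ and $\ln(2+\Delta/D)=\Theta(1)$, which gives the claim.

Suppose now that $\xi=\Delta/D>1$. Apply Proposition \ref{prop:high} with accuracy $\epsilon/512$, failure probability $\delta/2$ and $\lambda=1+(\ln\xi)/(3\alpha)$. We have $\lambda=\Theta(\ln(2+\xi))$, and $n=O(\epsilon^{-\alpha}\xi^{1/3})$ states suffice. Hence
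\[
d=O\big(D\xi^{1/3}\ln(2+\xi)\big)=O\big(\Delta/\ln(2+\xi)\big).
\]
So $O(m^*)$ samples and $O(q^*)$ queries yield a DFA $\hat\A$ of error at most $\epsilon/512$.

It remains to reduce its size. Some DFA with at most $c(512/\epsilon)^\alpha$ states is at distance less than $\epsilon/256$ from $\hat\A$. Apply Proposition \ref{prop:select} to the target $\hat\A$, with accuracy $\epsilon/2$ and failure probability $\delta/2$. This takes $O(m^*)$ further samples and no query to $R$. The result has error at most $\epsilon/2+\epsilon/512\le\epsilon$.
\end{proof}

\noindent\textbf{Interpretation of the bounds.} Take $\alpha=1$ and constant $\delta$. Compared with \cite{marzouk}, the number of samples drops by a factor $1/\epsilon$, and the number of evaluations of the network drops by a factor $\ln(1/\epsilon)/\epsilon$. A passive learner labels all of its samples, so by part 2 it cannot reach $q^*$. For fixed $k$ and $\epsilon$ and vanishing $\delta$, the number of samples grows like $\ln(1/\delta)$, whereas the number of queries grows only like $\ln(1/\delta)/\ln\ln(1/\delta)$.

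\section{Extracting automata with a PDFA as reference model}

The protocols above, like that of \cite{marzouk}, search through exponentially many automata. Here $\PP$ is given by a probabilistic deterministic finite automaton (PDFA), and we show that the whole computation then has the same exponent of $\epsilon$ as the query bound.

The automaton is built layer by layer from an observation table, following Angluin \cite{angluin} and Gopalan, Klivans and Meka \cite{gkm}. The latter work under the uniform distribution, with a notion of approximation stronger than small average error. We handle average error by choosing representatives at random, as in the resampling step of a particle filter. We also avoid comparing rows in pairs, which would cost an extra power of the number of states.

Arithmetic operations and uniform random draws have unit cost. The notation $\tilde O$ hides constants depending on $\alpha$ and factors polylogarithmic in the other parameters, including $1/\delta$.

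\subsection{The learning protocol}

Let the PDFA have $s$ states. Write $\sigma(u)$ for its state after the prefix $u$, $p(a\mid\sigma)$ for the probability of emitting $a$ in state $\sigma$, and $\PP_\sigma$ for the law of the suffix generated from $\sigma$. Let $L\ge1$ be an integer with $\PP(|x|>L)\le\epsilon/2$. For an integer $J\ge1$, put
\[
M=2^J,\qquad n=\lfloor cM^\alpha\rfloor,\qquad K=ksn(J+2),\qquad\Lambda=\ln(K^2M).
\]
The states in layer $i$ are strings $u$ of length $i$, each with a weight $w(u)$. Layer $0$ consists of the empty string, with weight $1$. For $i=1,\dots,L$:
\begin{enumerate}
\item The \emph{candidates} are the strings $ua$, with $u$ in layer $i-1$ and $a\in\Sigma$, whose weight $\nu(ua)=w(u)p(a\mid\sigma(u))$ is positive. Steps 2 and 3 treat the candidates of each PDFA state $\sigma$ separately.
\item Draw $v_1,\dots,v_M$ from $\PP_\sigma$, abandoning a draw once its length exceeds $L-i$. The \emph{row} of a candidate $u$ is $(R(uv_t))_{t\le M}$, with $0$ at abandoned draws. At each depth $j=0,\dots,J$, group the candidates by their first $2^j$ entries, and mark the $n$ heaviest groups (all of them if there are fewer).
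\item The \emph{rank} of a candidate is the greatest depth at which its group is marked, or $-1$ if there is none. Candidates of rank $j\ge0$ that lie in the same group at depth $j$ form a \emph{cell}. Those of rank $-1$ form one more cell.
\item In each cell $C$, choose a representative, taking $u$ with probability $\nu(u)/\nu(C)$. Put it in layer $i$ with weight $w=\nu(C)$. The transition from $u$ on $a$ leads to the representative $\operatorname{rep}(ua)$ of the cell of $ua$.
\end{enumerate}
A state $u$ accepts when $R(u)=1$. Missing transitions lead to a rejecting sink. Each layer has at most $sn(J+2)$ states, so there are at most $K$ candidates at each step.

\begin{lemma}\label{lem:layers}
If $(\PP,R)\in\mathcal C(c,\alpha)$, the output $\A$ satisfies
\[
\EE\big[\PP(|x|\le L,\ \A(x)\ne R(x))\big]\le2L(J+2)\Lambda/M .
\]
\end{lemma}

\begin{proof}
For candidates $u,u'$ of length $i$ with the same PDFA state $\sigma$, define
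\[
\operatorname{dist}(u,u')=\PP_\sigma\big(|v|\le L-i,\ R(uv)\ne R(u'v)\big).
\]
Put $\Gamma_i=\sum_u\nu(u)\operatorname{dist}(u,\operatorname{rep}(u))$, summed over the candidates of length $i$. Note that $\Gamma_i\le1$.

\emph{Splitting the error over the layers.} Fix $\A$, draw $x$ from $\PP$, and let $u_i$ be the state of $\A$ after $i\le\min(|x|,L)$ letters. By induction on $i$, the string $u_i$ has the same PDFA state as $x_1\cdots x_i$, and
\[
\PP(|x|\ge i,\ u_{i-1}x_i=u)=\nu(u).
\]
Given this event, the rest of $x$ has law $\PP_{\sigma(u)}$. When $|x|\le L$, the sequence $R(u_ix_{i+1}\cdots x_{|x|})$, for $i=0,\dots,|x|$, starts at $R(x)$ and ends at $\A(x)$. The probability that $i\le|x|\le L$ and that it changes at step $i$ is $\Gamma_i$. It suffices to prove $\EE\Gamma_i\le2(J+2)\Lambda/M$.

\emph{The candidates inherit the average error.} Set $\nu(u)=0$ and $w(u)=0$ where they are undefined. Step 4 preserves the expected weight of each string. By induction, $\EE\nu(u)=\PP(u\Sigma^*)$ for every string $u$ of length $i$. Choose a DFA $\A^*$ with at most $n$ states and error below $1/M$, and let
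\[
\beta(u)=\PP_{\sigma(u)}\big(|v|\le L-i,\ R(uv)\ne\A^*(uv)\big).
\]
Then
\begin{equation}\label{eq:noise}
\EE\sum_u\nu(u)\beta(u)=\PP\big(i\le|x|\le L,\ R(x)\ne\A^*(x)\big)\le1/M .
\end{equation}

\emph{Unmarked groups are light.} Fix a depth $j$. For each PDFA state, the candidates whose first $2^j$ entries agree with those that $\A^*$ would give lie in at most $n$ groups. The marked groups weigh at least as much as these. Given the earlier layers, a candidate $u$ fails to agree with probability at most $2^j\beta(u)$. By \eqref{eq:noise}, the total weight $V_j$ of the unmarked groups at depth $j$ satisfies $\EE V_j\le2^j/M$.

\emph{Cells have small diameter.} For a pair of candidates with the same PDFA state, consider the least $j\in\{0,\dots,J\}$ such that their distance exceeds $\Lambda2^{-j}$, if there is one. They share their first $2^j$ entries with probability at most $e^{-\Lambda}$. Except with probability $K^2e^{-\Lambda}=1/M$, every cell of rank $j\ge0$ therefore has diameter at most $\Lambda2^{-j}$. The same bound is trivial for $j=-1$.

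A candidate of rank $j-1<J$ is unmarked at depth $j$. Outside the exceptional event, we get
\[
\Gamma_i\le\frac\Lambda M+\sum_{j=0}^J2\Lambda2^{-j}V_j .
\]
Hence $\EE\Gamma_i\le(1+\Lambda+2(J+1)\Lambda)/M\le2(J+2)\Lambda/M$.
\end{proof}

\subsection{The running time}

\begin{theorem}\label{thm:time}
Let $(\PP,R)\in\mathcal C(c,\alpha)$, where $\PP$ is given by a PDFA with $s$ states and $\PP(|x|>L)\le\epsilon/2$. A DFA of error at most $\epsilon$ can be found, with probability at least $1-\delta$, using
\[
\tilde O\big(cksL^{2+\alpha}\epsilon^{-1-\alpha}\big)\text{ membership queries and }\tilde O\big(cksL^{3+\alpha}\epsilon^{-1-\alpha}\big)\text{ operations.}
\]
\end{theorem}

\begin{proof}
Take the least $J$ for which the bound of Lemma \ref{lem:layers} is at most $\epsilon/32$. Since $\Lambda=O(J+\ln(cks))$, we have $M=\tilde O(L/\epsilon)$. Run the protocol $T=\lceil\log_2(2/\delta)\rceil$ times. By Markov's inequality, except with probability $\delta/2$, some output has error at most $\epsilon/16$ on the strings of length at most $L$.

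Put $u=\ln(4T/\delta)$. Draw $\lceil16u/\epsilon\rceil$ strings, abandon those longer than $L$, and label the rest. Return the output with the fewest errors on them. Apply both parts of Lemma \ref{lem:conc} to each output. Except with probability $\delta/2$, the chosen one has error at most $4\cdot\epsilon/16+\epsilon/4=\epsilon/2$ on the strings of length at most $L$. Longer strings add at most $\epsilon/2$.

One run makes $O(LKM)$ queries, each of length at most $L$. Drawing the suffixes takes $O(ksML)$ operations per layer. Grouping the rows by successive refinement and sorting the groups takes $\tilde O(KM)$ operations per layer. Substituting $K$ and $M$ gives the stated bounds.
\end{proof}

\subsection{Conclusion}

The length of a string drawn from a fixed PDFA has an exponential tail, so one may take $L=O(\ln(1/\epsilon))$. Under the assumption of \cite{marzouk}, the entire extraction then takes $\tilde O(\epsilon^{-2})$ operations.

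The exponent in Theorem \ref{thm:time} is optimal for $\alpha=1$ and $c\ge4$. Take $N=2^h$ with $1/(4\epsilon)<N\le1/(2\epsilon)$. Let $\PP$ be uniform on $\{0,1\}^h\Sigma\{0,1\}^h$, so that $s$ and $L$ are $O(\ln(1/\epsilon))$. The languages $\{g\,f(g):g\in\{0,1\}^h\Sigma\}$ have mass $1/N$, and the checker of Lemma \ref{lem:embed} recognizes them with at most $4N$ states. The argument of Proposition \ref{prop:needles} applies with $G=kN$ and gives $q=\Omega(k\epsilon^{-2})$.

\section*{Conclusion and Perspectives}

Under a polynomial growth assumption, we have determined the numbers of samples and of membership queries needed to approximate a network by a DFA, up to constant factors, in the alphabet size, the accuracy and the confidence. Two questions remain.
\begin{itemize}
\item \textbf{Optimal and efficient at once.} Theorem \ref{thm:time} loses logarithmic factors and powers of $s$ and $L$ against $q^*$. We do not know whether a fast algorithm can attain $O(q^*)$ queries when the reference model is a PDFA.
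\item \textbf{Using the network itself.} Our lower bounds are worst-case over $\mathcal C(c,\alpha)$ and treat the network as a black box. A bound on its size, or access to its hidden states, may allow fewer queries.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{weiss} G. Weiss, Y. Goldberg and E. Yahav. Extracting automata from recurrent neural networks using queries and counterexamples. \emph{ICML}, 2018.
\bibitem{marzouk} R. Marzouk. \emph{On Computability, Learnability and Extractability of Finite State Machines from Recurrent Neural Networks}. MSc thesis, Universit\'e de Nantes, 2020. arXiv:2009.06398.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 1989.
\bibitem{hy} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research} 16, 2015.
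\bibitem{hegedus} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem{lw} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Information and Computation} 108, 1994.
\bibitem{castro} R. Castro, F. Hellstr\"om and T. van Erven. Adaptive selective sampling for online prediction with experts. \emph{NeurIPS}, 2023. arXiv:2302.08397.
\bibitem{it} Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. \emph{Discrete Applied Mathematics} 74, 1997.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation} 82, 1989.
\bibitem{er} B. Eisenberg and R. Rivest. On the sample complexity of PAC-learning using random and chosen examples. \emph{COLT}, 1990.
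\bibitem{bloom} B. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Communications of the ACM} 13, 1970.
\bibitem{angluin} D. Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation} 75, 1987.
\bibitem{gkm} P. Gopalan, A. Klivans and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.
\end{thebibliography}

\end{document}
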